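# Few Breaks in Large Single Round Robin Tournaments with Prescribed, Nearly Balanced Venues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness requirements in a single round robin (SRR) tournament may dictate the venue of every game before any round is fixed. We ask how many breaks this can force. For every sufficiently large even number $n$ of teams, we prove that *every* balanced venue assignment has a schedule in which no team has more than two breaks during the season, and nearly half of the teams have only one. More generally, suppose that the numbers of home and away games of each team differ by at most $\varepsilon n$, for a small constant $\varepsilon>0$. When breaks are counted circularly, this difference is a lower bound on the number of breaks of the team. We show that, for large $n$, all teams can simultaneously stay within two of their bounds. If at most $\varepsilon n$ teams have difference one, then all teams can attain their bounds. This determines the minimum number of breaks exactly for almost all venue assignments.

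## 0 Prologue

The organizer of a chess tournament with fourteen players wants each player to have white and black alternately against the opponents listed by rating. This fixes the colors of all 91 games. A computation of Wessel, Hurkens and Spieksma [10] shows that these games cannot be arranged in rounds with the usual minimum number of color repetitions. Another organizer may wish to balance the colors over federations, or to reverse the colors of last year's games. Each rule produces its own table of colors, and seems to need its own scheduling method. We show that in a large tournament one method serves all balanced tables.

## 1 Introduction

A schedule for an SRR tournament decides where and when each game is played. A team has a *break* when it plays two consecutive games at home, or two consecutive games away. Avoiding breaks is a classical objective; see Rasmussen and Trick [9] for a survey. When both decisions are free, De Werra [3] showed that the minimum number of breaks during the season is $n-2$. When the rounds are fixed first, the situation can be much worse. Brouwer et al. [2] give an infinite family of timetables for which every choice of venues has at least $n(n-2)/4$ breaks.

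We consider the opposite order, in which the venues are fixed first. Such a venue assignment is *balanced* if the numbers of home and away games of each team differ by one. Balanced assignments are studied by Knust and von Thaden [6], and Melo et al. [8] study travel minimization with predefined venues.

The work closest to ours is that of Wessel et al. [10]. They observe that a fairness requirement, ranking fairness, determines all venues up to reversal. For this particular assignment they construct minimum-break schedules when $4$ divides $n$. They also find such schedules by computer for $n=18,22,\dots,98$, and show that none exist for $n=6,10,14$. This raises a general question: how many breaks can prescribed venues cost? We know of no earlier bound that is linear in $n$ and holds for all balanced assignments.

For sufficiently large even $n$, we obtain the following results.

- Our main result concerns assignments in which the home surplus of every team is at most $\varepsilon n$ in absolute value. Each such assignment has a schedule in which every team exceeds an elementary lower bound on its number of circular breaks by at most two. No team exceeds the bound if at most $\varepsilon n$ teams have surplus $\pm1$ (Section 4).
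- Every balanced assignment has a schedule with at most two breaks per team during the season, and at most $(3/2+o(1))n$ such breaks in total (Section 5).
- For almost all assignments, the minimum number of circular breaks equals the sum of the absolute surpluses (Section 5).

Our construction combines the circle method [3] with a strategy familiar from decompositions of large tournaments: set aside a random set of games, treat almost all other games, and use the set to finish. Kühn and Osthus [7] follow this strategy for Hamilton cycles, and Girão et al. [5] for paths, where the surpluses also give the lower bound. Here the parts are perfect matchings that must be ordered in time, and the home-away patterns must be designed along with them. The probabilistic tools that we borrow are credited where they are used.

## 2 Problem Description

Let $T$ be a set of $n$ teams, with $n$ even. A *venue assignment* orients each pair of teams. We write $u\to v$ for a game in which $u$ hosts $v$. Let $N^+(u)$ be the set of teams hosted by $u$, and $N^-(u)$ the set of teams hosting $u$. For $S,S'\subseteq T$, let $e(S,S')$ count the games $u\to v$ with $u\in S$ and $v\in S'$. We write $e_G(S,S')$ when only games from a set $G$ are counted. A *schedule* distributes the games over rounds $1,\dots,n-1$ so that each team plays once per round.

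**Definition 2.1.** The *surplus* of a team $u$ is $\delta(u)=|N^+(u)|-|N^-(u)|$. The team is *balanced* if $|\delta(u)|=1$.

The surpluses are odd and sum to zero. The *home-away pattern* (HAP) of a team is the sequence $h_1,\dots,h_{n-1}\in\{H,A\}$ of its venues. As in [10], HAPs are circular: we put $h_0=h_{n-1}$, and the team has a *break* in round $r$ if $h_{r-1}=h_r$. It is a home break or an away break according to the repeated venue. The breaks *during the season* are those in rounds $2,\dots,n-1$. A *minority break* is an away break of a team with $\delta>0$, or a home break of a team with $\delta<0$.

**Lemma 2.2.** *The number of home breaks of $u$ minus its number of away breaks equals $\delta(u)$. Hence a team $u$ with $k$ minority breaks has exactly $|\delta(u)|+2k$ breaks.*

*Proof.* Put $H=1$ and $A=-1$, and sum $(h_{r-1}+h_r)/2$ over all rounds. ∎

## 3 Tools for Filling Rounds

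We start with a greedy argument.

**Lemma 3.1.** *Let $0<\beta\le1$. Consider items that each involve between one and four teams, with each team involved in at most $\beta n$ items. Suppose that each item has a list of at least $10\sqrt\beta\,n$ dates. Then each item can be given a date from its list so that items sharing a team get different dates, and no date gets more than $\lceil\sqrt\beta\,n\rceil$ items.*

*Proof.* Treat the items one by one. There are at most $\beta n^2$ items, so at most $\sqrt\beta\,n$ dates are ever full. At most $4\beta n$ dates are taken by items that share a team with the current one. ∎

Nearly regular tournaments are known to expand robustly; see [7]. We prove the version that we need. For a team $u$, let
$$Z^+(u)=\{u'\in T:\ |N^+(u)\cup N^+(u')|\le 0.53n\}.$$
The *test sets* are the sets $Z^+(u)$ and $N^+(u)\cup N^+(u')$, where $u=u'$ is allowed, together with their analogues for $N^-$. A set $U$ of teams is *representative* if $|U\cap F|/|U|$ is within $0.001$ of $|F|/n$ for every test set $F$.

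**Lemma 3.2.** *Fix $c,p>0$, let $n$ be large, and suppose that $|\delta(u)|\le n/1000$ for all $u$. Let $G$ be a set of games with*
$$e_G(S,S')\ge p\,e(S,S')-n^{5/3}\qquad\text{for all }S,S'\subseteq T.\tag{1}$$
*Let $U,W$ be disjoint representative sets of the same size $N\ge cn$. Suppose that each team of $U\cup W$ is in at least $pN/4$ games of $G$ from $U$ to $W$. Then, after deleting at most $pN/1000$ of these games at each team, the remaining ones contain a perfect matching from $U$ to $W$.*

*Proof.* We first show that $|Z^+(u)|\le0.13n$. For $u'\in Z^+(u)$, both set differences of $N^+(u)$ and $N^+(u')$ have size at most $0.031n$. Let $Z_1=Z^+(u)\cap N^+(u)$ and $Z_2=Z^+(u)\setminus N^+(u)$. If $Z_1$ is nonempty, one of its teams hosts at most half of $Z_1$, so $|Z_1|/2\le0.031n$. Some team of $Z_2$ hosts at least $(|Z_2|-1)/2$ teams of $Z_2$, so $(|Z_2|-1)/2\le0.031n$. The bound follows.

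Next, let $S\subseteq U$ and $S'\subseteq W$ satisfy $|S|+|S'|\ge N$. We claim that
$$e(S,S')\ge0.003N\min(|S|,|S'|).\tag{2}$$
By symmetry, assume $|S|\le|S'|$, so that $|S'|\ge N/2$. Call $u\in S$ *poor* if it hosts fewer than $0.01N$ teams of $S'$. Every team hosts at least $0.498N$ teams of $W$. So if $|S'|\ge0.52N$, no team is poor and (2) holds.

Otherwise $|S|\ge0.48N$. Two poor teams $u,u'$ together host at most $0.52N$ teams of $W$. Since $W$ is representative, $u'\in Z^+(u)$. Since $U$ is representative, at most $0.131N$ teams are poor. Thus $e(S,S')\ge0.34N\cdot0.01N$, which proves (2).

Suppose that no perfect matching remains. By Hall's theorem, there are $S\subseteq U$ and $S'\subseteq W$ with $|S|+|S'|>N$ and no remaining game from $S$ to $S'$. All remaining degrees are at least $pN/5$, so both sets have size at least $pN/5$. By (1) and (2), $e_G(S,S')>(pN/1000)\min(|S|,|S'|)$. These games cannot all have been deleted, a contradiction. ∎

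Finally, we quote a result of Ehard, Glock and Joos. It is the case $r=3$, $\delta=1/2$ of [4, Theorem 1.2], with weights in $\{0,1\}$.

**Lemma 3.3.** *Let $\Delta$ be sufficiently large. Consider a 3-uniform hypergraph with at most $\Delta^4$ edges and maximum degree at most $\Delta$, in which any two vertices lie in at most one edge. Given at most $\Delta^2$ sets $E$ of edges, each of size at least $\Delta^{3/2}$, there is a matching that contains at least $(1-\Delta^{-1/900})|E|/\Delta$ edges of each set $E$.*

## 4 Results

Fix $0<\alpha<1/2$ and choose constants
$$1/n\ll\varepsilon\ll\lambda\ll\mu\ll\omega\ll\zeta\ll\xi\ll\rho\ll\eta\ll\alpha .$$
They are chosen from right to left, each sufficiently small in terms of those to its right. The notation $O(\cdot)$ hides absolute constants only. Throughout this section we fix a venue assignment with $|\delta(u)|\le\varepsilon n$ for all $u$.

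We group rounds $1,\dots,n-2$ into consecutive pairs, called *double rounds*, and cut the season into six consecutive stages. Stages 1, 2, 4 and 5 are *short*, with $w=\lfloor\omega n\rfloor$ double rounds each. Stage 3 has $m=\lfloor(1-\eta)n/2\rfloor$ double rounds. Stage 6 is the rest, including round $n-1$. Double rounds are numbered from 1 within each stage.

Double round $k$ of Stage 3, and each of its two rounds, has *time* $k/m$. It is *quiet* if $k$ is a multiple of $\lceil1/\eta\rceil$. Let $k_1<\dots<k_{m'}$ be the double rounds of Stage 3 that are not quiet.

The plan is to split the teams into two *sides* $X$ and $Y$ of equal size. A game is *internal* if both teams are on the same side, and a *cross game* otherwise. Most games are played in Stage 3, which imitates the circle method. Once Stages 1–5 are full and contain all internal games, the remaining cross games will automatically fill Stage 6.

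### 4.1 Placing the Teams

Call a team *positive* or *negative* according to the sign of its surplus. After reversing all venues if necessary, at least half of the teams are negative. Split $T$ into $n/2$ *couples*, each containing a negative team. A couple $\{u,v\}$ with $\nu=(\delta(u)+\delta(v))/2$ holds $\nu$ *up-units* if $\nu>0$, and $-\nu$ *down-units* if $\nu<0$. There are equally many units of both kinds, say $D$.

Let $q=\lceil n/4\rceil$. We will arrange the couples in two *lines*. Line 1 has places $i=1,\dots,q$, and line 2 has places $i=1,\dots,n/2-q$. A couple at place $i$, and each of its members, has *position* $\theta=i/q$. Put
$$j(i)=\left\lfloor \frac{m'-1}{2q}\,i\right\rfloor .$$
The fraction $(m'-1)/(2q)$ lies between $1-3\eta$ and $1$. Place $i$, and the couple occupying it, is *regular* if $j(i)>j(i-1)$, and *extra* otherwise. Each line has at most $3\eta q+1$ extra places, and no two are consecutive. At a regular place, both $k_{2j(i)}$ and $k_{2j(i)+1}$ equal $\theta m+O(1)$.

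One member of each couple goes to $X$ and the other to $Y$. Each team then gets a point on the circle $\mathbb R/2\mathbb Z$:
$$\pi(u)=\begin{cases}\theta(u)&\text{if $u$ is in $X$ and line 1, or in $Y$ and line 2,}\\ \theta(u)+1&\text{otherwise.}\end{cases}$$
Let $d(u,v)\in[0,1]$ be the distance between $\pi(u)$ and $\pi(v)$ on this circle. An arc $I$ of length $|I|$ contains $|I|n/4+O(1)$ teams of each side.

**Lemma 4.1.** *Places and sides can be chosen so that the following hold.*

1. *For each side, arc $I$ and test set $F$, the number of teams of that side in $F$ with their point in $I$ is $|I||F|/4+O(\sqrt\varepsilon\,n)$.*
2. *The up-units can be paired with the down-units so that the positions of paired units differ by at least $1/4$ and at most $3/4$.*
3. *If at most $\varepsilon n$ teams are balanced, then each couple with a balanced member is a regular couple of line 1.*

*Proof.* Assign the couples to the places uniformly at random, and split each couple over the sides by a fair coin. By Hoeffding's inequalities, property 1 holds with error $n^{2/3}$ with probability $1-o(1)$. It therefore survives moving $O(\sqrt\varepsilon\,n)$ couples.

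Suppose that $D\le\sqrt\varepsilon\,n$. Swap the couples with up-units to positions $1/4+O(\sqrt\varepsilon)$, and those with down-units to positions $3/4+O(\sqrt\varepsilon)$. Pair the units arbitrarily.

Suppose that $D>\sqrt\varepsilon\,n$. The fraction of up-units with position at most $x$ has mean $x+o(1)$ and variance at most $\varepsilon n/D<\sqrt\varepsilon$. Apply Chebyshev's inequality for $x=0.05,0.10,\dots,1$. With probability $1-O(\sqrt\varepsilon)$, the fraction is within $0.06$ of $x$ for all $x\in[0,1]$, and the same holds for down-units. Sort the units of each kind by position. Pair up-unit $k$ with down-unit $k+\lfloor D/2\rfloor$, modulo $D$.

In both cases, paired positions differ by between $0.37$ and $0.63$. For property 3, swap each offending couple with a regular couple of line 1 that has no balanced member and whose place number differs by at most $3\varepsilon n$. Such a couple always exists, and no couple moves twice in this step. Positions change by $O(\varepsilon)$, so property 2 holds. ∎

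### 4.2 The HAP Set

In each double round, a team has one of four *entries*: the *signs* $+=HA$ and $-=AH$, or $HH$, or $AA$. Teams of $X$ start with sign $-$, and teams of $Y$ with sign $+$. The members of a couple exchange their signs in certain double rounds, called the *turns* of the couple. Table 1 lists the stages in which a couple turns, once in each.

| | regular | extra |
|---|---|---|
| line 1 | 3 | 1, 2, 3 |
| line 2 | 1, 3, 5 | 1, 3, 4 |

*Table 1: The stages in which a couple turns.*

In round $n-1$, the teams of $X$ play at home and those of $Y$ away. The number of turns is odd, so $X$ has sign $+$ in Stage 6, and breaks arise only at turns.

At a turn, let $a$ be the member that changes from $+$ to $-$, and let $b$ be the other member. We use one of the options in Table 2, each of which gives both members exactly one break. A turn with the last option is *deficient*, as it lacks one home game.

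| entry of $a$ | entry of $b$ | break of $a$ | break of $b$ |
|---|---|---|---|
| either sign | the opposite sign | away | home |
| $HH$ | $AA$ | home | away |
| either sign | $AA$ | away | away |

*Table 2: The options at a turn.*

**Choosing the options.** In a couple with a positive member, this member gets a home break and its partner an away break at each turn. The exception is a couple with three turns and a balanced member, where we reverse this at one turn.

In a couple of two negative teams, all breaks are away breaks, except that each balanced member gets one home break if there are three turns. If both members are balanced, these home breaks are at different turns.

By Lemma 2.2, the pattern of each team $u$ now has a surplus $\delta_0(u)$ with the sign of $\delta(u)$ and with $|\delta_0(u)|\le|\delta(u)|$. We close the gap with $(|\delta(u)|-|\delta_0(u)|)/2$ *conversions*. A conversion replaces a sign by $HH$ for a positive team, and by $AA$ for a negative team. It never creates a minority break.

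**Pairing the conversions.** In a couple with a positive member, pair as many conversions as possible between the two members. Exactly $|\nu|$ conversions remain, and we identify them with the units of the couple. In a couple of two negative teams, the conversions and deficient turns together number $-\nu$, and we identify them with its down-units. Now pair the units as in Lemma 4.1.

Each deficient turn is thereby paired with a conversion of a positive team, which we call its *sponsor*. Two couples are *linked* if one contains a sponsor of the other, or if they have a common sponsor. A couple has at most three sponsors, and a team sponsors at most $\varepsilon n/2$ turns. So each couple is linked to at most $2\varepsilon n$ others.

**Timing the turns.** We use three rules.

- A regular couple at place $i$ of line $\ell$ turns in double round $k_{2j(i)+\ell-1}$ of Stage 3. These double rounds are all different.
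- Each extra couple gets a number $\sigma\in\{1,\dots,\lfloor2\mu n\rfloor\}$, and turns in double round $\lceil w/3\rceil+4\sigma+1$ of Stage 2 or Stage 4. This is in the middle third of the stage. We choose the numbers greedily so that they differ for linked couples, and for couples of one line whose positions differ by at most $2\mu$.
- Every other turn is put within $3\varepsilon n$ of double round $\theta m$ in Stage 3, or of double round $\theta w$ in Stages 1 and 5. We choose these turns greedily so that linked couples never turn in the same double round.

We make one change if all teams are balanced, in which case there are no conversions and no deficient turns. All turns of Stage 1 then take place in its first double round, with entry $+$ for $X$ and $-$ for $Y$. This gives a home break in round 1 to the member in $X$, and an away break in round 1 to its partner. Accordingly, we let this be the reversed turn exactly when the member in $X$ is negative.

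**Timing the conversions.** Consider a deficient turn. In its double round, the sponsor neither turns nor sponsors another turn, so the sponsor has a sign. Give this sign to member $a$, and convert the sponsor in that double round.

The other conversions come in pairs, each involving a positive team $u$ and a negative team $v$ with $d(u,v)\ge1/4$. Define the *nominal sign* of $u$ at time $t$ to be $+$ if $t-\pi(u)\in(0,1]$ modulo 2, and $-$ otherwise. It determines a *nominal venue* in each round of Stage 3. A team *deviates* in a double round of Stage 3 if its entry is not its nominal sign. By Table 1, this can only happen within $O(\varepsilon n)$ double rounds of $\theta m$, or at a conversion. We will repeatedly use the following fact:

> The times at which $u$ and $v$ have opposite nominal signs form at most two intervals, of total length $d(u,v)$.

So each remaining pair of conversions has at least $m/5$ double rounds in which its teams have opposite signs, at times more than $\mu$ away from both positions. We apply Lemma 3.1 with $\beta=\varepsilon$, and convert both teams in the chosen double round. This completes the HAP set.

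**Lemma 4.2.** *The HAP set has the following properties.*

1. *In each round $n/2$ teams are at home, and each team $u$ is at home in $|N^+(u)|$ rounds.*
2. *Each team has at most one minority break. It has none unless its couple has three turns and a balanced member.*
3. *Each team deviates in $O(\varepsilon n)$ double rounds, and $O(\sqrt\varepsilon\,n)$ teams deviate in each double round.*

*Proof.* The members of a couple have opposite venues, except at deficient turns and conversions. These were placed in pairs whose effects cancel in each round, and the conversions give each team the correct surplus. This proves property 1. Property 2 follows from the choice of the options.

For property 3, a team has at most $\varepsilon n$ conversions. In a given double round, $O(\varepsilon n)$ teams are close to their turn or act as a sponsor, and Lemma 3.1 adds $O(\sqrt\varepsilon\,n)$ conversions. ∎

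### 4.3 The Games between Close Teams

A game $u\to v$ *fits* a round if the HAPs put $u$ at home and $v$ away. If two teams have opposite signs in a double round, their game fits exactly one of its two rounds, whichever team is the host.

An internal game is *close* if $d(u,v)\le\mu$. Each team has at most $\mu n$ close games. Such games may fit very few rounds, so we schedule them first.

**Lemma 4.3.** *The close games can be scheduled in fitting rounds of Stages 2–4, with no team playing twice in a round, so that each round of a short stage has $O(\eta n)$ of them. In Stage 3, no quiet double round is used, and each team plays only at times within $\mu/2+o(1)$ of its position.*

*Proof.* We distinguish three cases.

- *Both teams are regular and in the same line $\ell$, at places $i$ and $i'$.* Use double round $k_{j(i)+j(i')+\ell-1}$ of Stage 3. It lies strictly between their turns, and its time is within $\mu/2+o(1)$ of both positions. Neither team is converted there, since the conversions of a team in Stage 3 are more than $\mu$ away from its position. So the signs are opposite. Different opponents of a team give different double rounds.
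- *Both teams are extra and in the same line, with numbers $\sigma$ and $\sigma'$.* Use double round $\lceil w/3\rceil+2(\sigma+\sigma')$ of Stage 2 for line 1, or of Stage 4 for line 2. It lies strictly between their turns. By parity it contains no turn, and hence no conversion. The opponents of a team in this case have positions within $2\mu$ of each other, so their numbers differ.
- *All other close games.* Teams from different lines have opposite signs in the last third of Stage 2. A regular and an extra team of line 1 have opposite signs in the first third of Stage 2. For line 2, the same holds in the last third of Stage 4. These outer thirds contain no turns, conversions or earlier games. Apply Lemma 3.1 with $\beta=\mu$.

In a round of a short stage, the second case gives $O(\eta n)$ games and the third gives $O(\sqrt\mu\,n)$. ∎

### 4.4 Completing the Schedule

**Lemma 4.4.** *The partial schedule of Lemma 4.3 extends to a schedule with the HAP set of Section 4.2.*

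*Proof.* A *slot* is a pair $(u,r)$ of a team and a round. A team is *idle* in a round if it has no game there yet.

Give each game a uniform random label in $[0,1]$, and let $G_x$ be the set of games with label at most $x$. *Reserve* each slot of Stage 3 with probability $\rho$. All these choices are independent. Define $p$ by
$$1-p/2=(1-\rho)\,2m/n,\tag{3}$$
so that $2\eta\le p\le3\eta$. A game is *long* if $d(u,v)\ge0.9$. The following games are *held*: the long internal games in $G_\xi$, the long cross games in $G_{p-\xi}$, and the other cross games in $G_p$. At each distance, the probabilities of holding an internal game and a cross game thus add up to $p$.

We mark with $(*)$ the estimates that use concentration. Each follows from sums of at most $n$ independent indicator variables, indexed by sets already determined in Sections 4.1–4.3. There are polynomially many such sums. By Hoeffding's inequality, with probability $1-o(1)$ they are all within $n^{2/3}$ of their means. The same inequality, with a union bound over $4^n$ pairs of sets, shows that $G_\zeta$ and $G_\eta$ satisfy (1) with densities $\zeta$ and $\eta$. We fix an outcome with all these properties.

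**Step 1: the short stages.** Consider a round of a short stage, and let $U$ and $W$ be the sets of idle home and away teams. They have the same size $N\ge n/3$.

Disregard the teams that are extra, converted, already playing, or within $O(\varepsilon n)$ double rounds of a turn timed by the third rule. These are $O(\eta n)$ teams. The venue of any other team depends only on its side, its line, and whether its position exceeds a threshold. Hence $U$ and $W$ each differ in $O(\eta n)$ teams from a union of boundedly many sets of the form "one side, within one arc". By Lemma 4.1, they are representative.

All degrees in $G_\zeta$ from $U$ to $W$ are at least $\zeta N/4$ $(*)$. We fill these rounds one by one with games of $G_\zeta$, using Lemma 3.2. This is possible because no team plays more than $\mu n+8\omega n\le\zeta N/1000$ games up to the end of this step.

**Step 2: most of Stage 3.** The *meeting time* of $u$ and $v$ is
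$$\tau(u,v)=\tfrac12\bigl(\pi(u)+\pi(v)\bigr)\in\mathbb R/\mathbb Z .$$
In this step, differences of times and positions are measured modulo 1. A game is *eligible* if it is not held and $d(u,v)\ge\mu+4\lambda$.

Form a hypergraph whose vertices are the games and the slots of Stage 3. It has the edge $\{u\to v,(u,r),(v,r)\}$ whenever the game is eligible, neither slot is reserved, $u$ is nominally at home in $r$, and the time $t$ of $r$ is within $\lambda$ of $\tau(u,v)$. Any two vertices lie in at most one edge.

For such an edge, represent $\tau$ by a real number within $\lambda$ of $t$. Then $\tau-\pi(u)\equiv-(\tau-\pi(v))$ modulo 2, and both numbers have distance $d(u,v)/2$ from the integers. So $v$ is nominally away in $r$. Moreover, $t$ is at least $\mu/2+\lambda$ away from both positions, so both teams are idle in $r$ by Lemma 4.3.

We compute the degrees. Put $\Delta_0=2\lambda m(1-\rho)^2$. Each eligible game has degree $\Delta_0+o(n)$ $(*)$. For an unreserved slot $(u,r)$ at time $t$, the possible opponents lie in the arc of length $4\lambda$ centered at $2t-\pi(u)$. By Lemma 4.1, each subarc $I$ contains $|I|n/8+O(\sqrt\varepsilon\,n)$ teams of each side against which $u$ has the required venue. Split the arc where the distance to $\pi(u)$ equals $0.9$. By (3), the degree of the slot is at most
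$$\frac{4\lambda n}{8}(2-p)(1-\rho)+O(\sqrt\varepsilon\,n)=\Delta_0+O(\sqrt\varepsilon\,n)\qquad(*).$$
If $t$ is at least $\mu$ away from $\theta(u)$, then the condition $d(u,v)\ge\mu+4\lambda$ is automatic, and the degree equals $\Delta_0+O(\sqrt\varepsilon\,n)$. In particular, all degrees are at most $\Delta=(1+\lambda)\Delta_0$.

Delete the edges that contain a game played in Step 1, or a slot in which its team deviates. Every matching of the remaining hypergraph extends the partial schedule. Let $E_u$ be the set of remaining edges that involve team $u$, and $E_r$ the set of those in round $r$.

Let $a_u$ be the number of unplayed eligible games of $u$. Then $a_u=(1-p/2)n+O(\omega n)$ $(*)$. By Lemma 4.2, each of these games has lost $O(\varepsilon n)$ edges. Hence
$$|E_u|\ge a_u\bigl(\Delta_0-O(\varepsilon n)\bigr).$$
Round $r$ has $(1-\rho)n+o(n)$ unreserved slots $(*)$. It has lost $O(\sqrt\varepsilon\,n\Delta)$ edges through deviations, and $O(\zeta\lambda n^2)$ edges through games of $G_\zeta$ $(*)$. Hence
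$$|E_r|\ge\bigl((1-\rho)n/2-O(\zeta n)\bigr)\Delta .$$
We apply Lemma 3.3 to these sets and schedule the resulting games. Each team $u$ gets $a_u-O(\lambda n)$ games, and each round of Stage 3 has all but $O(\zeta n)$ of its unreserved slots filled.

**Step 3: the internal games that are not held.** Each team has $O(\lambda n)$ such games left, namely eligible games missed in Step 2 and games with $\mu<d<\mu+4\lambda$. All have $d>\mu$. Each therefore fits at least $\eta\mu n/4$ rounds within quiet double rounds. In at least $\rho^2\eta\mu n/5$ of these, both slots are reserved $(*)$, and so both teams are idle. We schedule these games by Lemma 3.1 with $\beta=O(\lambda)$.

In each round of Stage 3, the set of idle teams now differs in $O(\zeta n)$ teams from the set of teams with a reserved slot.

**Step 4: the held internal games.** Let $e_X(r)$ and $e_Y(r)$ count the games within $X$ and within $Y$ that are scheduled in round $r$. The number of home teams in $X$ equals the number of away teams in $Y$. Therefore
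$$\#\{\text{idle home teams in }X\}-\#\{\text{idle away teams in }Y\}=e_Y(r)-e_X(r),\tag{4}$$
and the same holds with $X$ and $Y$ exchanged. In the short stages this difference is zero. In Stage 3 it is $O(\zeta n)$ $(*)$, and we first make it zero there too.

Fix a round of Stage 3 and a side. The nominal home teams of that side occupy a half circle. Consider those at distance at least $0.11$ from its ends. Each hosts $n/40+O(\sqrt\varepsilon\,n)$ long internal games, all against nominal away teams. So at least $n^2/250$ long games within this side fit the round. At least $\xi\rho^2n^2/300$ of them are held and have both slots reserved $(*)$.

Round by round, we greedily add $|e_X(r)-e_Y(r)|$ such games on the side that has fewer. At any moment only $O(\zeta n^2)$ candidates have been played or involve a team that is not idle. Since $\zeta\ll\xi\rho^2$, this succeeds.

Equally many games have now been played within $X$ and within $Y$, so equally many remain. All of them are held. Call a remaining game within $X$ and one within $Y$ *compatible* if their hosts have distance at most $0.7$. Each team hosts $\xi n/40+O(\sqrt\varepsilon\,n)$ held internal games $(*)$, and $O(\zeta n^2)$ such games have been played. So each remaining game is compatible with a fraction $0.7-O(\zeta/\xi)>1/2$ of those on the other side. By Hall's theorem, the remaining internal games split into compatible pairs.

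Consider such a pair. Its hosts have equal nominal signs for at least $0.3$ of the time. Each guest has the same nominal sign as its host for at most $0.1$ of the time. Thus both games fit at least $n/25$ common rounds, and all four slots are reserved in at least $\rho^4n/30$ of them $(*)$. Each team has used only $O(\xi n)$ of its reserved slots. By Lemma 3.1 with $\beta=\xi$, we can schedule each pair in a common round.

All internal games are now scheduled, and the difference (4) is zero in every round of Stages 1–5.

**Step 5: the rest of Stage 3.** Here "idle" refers to the start of this step. In each round of Stage 3, the idle teams differ in $O(\sqrt\xi\,n)$ teams from those with a reserved slot. Split them by side and venue into four sets. By Lemma 4.1 and $(*)$, each set is representative and has size $\rho n/4+O(\sqrt\xi\,n)$.

By (4), the four sets form two pairs $(U,W)$, each with home teams from one side and equally many away teams from the other. Both pairs satisfy the degree condition of Lemma 3.2 for $G_\eta$ $(*)$. Cross games of $G_\eta$ are held, so each team has played at most $8\omega n$ of them. We note two further facts.

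- Two different rounds have at most $2\rho^2n$ idle teams in common $(*)$.
- By (3), each team $u$ is idle in at most $2m-a_u+O(\lambda n)\le2\rho n$ rounds of Stage 3.

We fill the rounds in order, using a random greedy device from the iterative absorption method; see [1]. Let $L=\lfloor\eta\rho n/20000\rfloor$. The process *fails* at round $r$ if some team has, during this step, already met more than $L$ teams that are idle in $r$. Otherwise, repeated use of Lemma 3.2 gives $L$ disjoint perfect matchings of unplayed games for each pair $(U,W)$ of round $r$. Indeed, at most $8\omega n+2L\le\eta|U|/1000$ games are ever excluded at a team. For each pair, we schedule one of the $L$ matchings, chosen uniformly at random.

Fix a team $u$ and a round $r$. In an earlier round in which $u$ is idle, it meets a team that is idle in $r$ with conditional probability at most $2\rho^2n/L$. The number of such meetings is therefore dominated by a binomial variable with mean at most
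$$2\rho n\cdot 2\rho^2n/L=O(\rho^2n/\eta)\le L/2 .$$
It exceeds $L$ with probability exponentially small in $n$. By a union bound over $u$ and $r$, some run of the process fills all of Stage 3.

**Step 6: the last stage.** Stages 1–5 are full, and only cross games remain. Stage 6 has $2f+1$ rounds for some $f$. All of $X$ is at home in $f+1$ of them, and all of $Y$ in the other $f$. By property 1 of Lemma 4.2, the remaining games from $X$ to $Y$ form an $(f+1)$-regular bipartite graph, and those from $Y$ to $X$ an $f$-regular one. By Kőnig's theorem, both graphs split into perfect matchings. These fill Stage 6. ∎

Together, the lemmas give the main theorem.

**Theorem 4.5.** *For every $\alpha>0$ there are $\varepsilon>0$ and $n_0$ with the following property. For every even $n\ge n_0$, each venue assignment with $|\delta(u)|\le\varepsilon n$ for all teams $u$ has a schedule such that:*

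1. *every team $u$ has $|\delta(u)|$ or $|\delta(u)|+2$ breaks;*
2. *at least $(1/2-\alpha)n$ teams $u$ have exactly $|\delta(u)|$ breaks;*
3. *if at most $\varepsilon n$ teams are balanced, then every team $u$ has exactly $|\delta(u)|$ breaks;*
4. *if all teams are balanced, then every team with three breaks has one of them in round 1, and no team plays three consecutive home games or three consecutive away games.*

*Proof.* We may assume $\alpha<1/2$. Take the schedule of Lemma 4.4. Property 1 follows from Lemmas 2.2 and 4.2.

The regular couples of line 1 have one turn, and hence no minority breaks. They contain at least $(1-3\eta)n/2-2$ teams, which gives property 2. If at most $\varepsilon n$ teams are balanced, these couples contain all balanced teams by Lemma 4.1. Then no team has a minority break, which gives property 3.

If all teams are balanced, each couple with three turns has breaks in round 1 by construction. There are no conversions, and the turns of a couple are far apart. This gives property 4. ∎

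## 5 Balanced and Random Venue Assignments

We first return to the question from the prologue.

**Theorem 5.1.** *Let $\alpha>0$, and let $n$ be even and sufficiently large. Every balanced venue assignment has a schedule in which each team has at most two breaks during the season. The total number of these breaks is at most $(3/2+\alpha)n$.*

*Proof.* Apply Theorem 4.5. At least $(1/2-\alpha)n$ teams have one break. The other teams have three, one of which is in round 1. ∎

Every schedule has at least $n-2$ breaks during the season [3]. So in a large tournament, any fairness rule that yields balanced venues increases the number of breaks by a factor of at most $3/2+o(1)$. By property 4 of Theorem 4.5, large balanced instances of the traveling tournament problem with predefined venues [8] are also always feasible, even when home stands and road trips are limited to two games.

For typical assignments, we obtain the exact optimum.

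**Theorem 5.2.** *As $n\to\infty$ through the even numbers, all but a fraction $o(1)$ of the $2^{\binom n2}$ venue assignments have minimum number of breaks exactly $\sum_{u\in T}|\delta(u)|$. For these assignments, one schedule minimizes the number of breaks of all teams simultaneously.*

*Proof.* Choose each venue by a fair coin. By Hoeffding's inequality, with probability $1-o(1)$ all teams have $|\delta(u)|\le n^{2/3}$. A given team is balanced with probability $O(n^{-1/2})$. By Markov's inequality, with probability $1-o(1)$ at most $n^{2/3}$ teams are balanced. Property 3 of Theorem 4.5 then gives a schedule that attains the bound of Lemma 2.2 for every team. ∎

Our proofs require $n$ to be far larger than in any actual league. They also leave open whether the two additional breaks in Theorem 4.5 are ever needed when $n$ is large. For $n=6,10,14$, the ranking-fair assignment shows that the bound of Lemma 2.2 cannot always be attained [10]. Whether that assignment has a single-break schedule for every $n=4k+2\ge18$ is not settled here.

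## References

[1] B. Barber, S. Glock, D. Kühn, A. Lo, R. Montgomery and D. Osthus. Minimalist designs. *Random Structures & Algorithms* 57 (2020), 47–63.

[2] A. E. Brouwer, G. F. Post and G. J. Woeginger. Tight bounds for break minimization in tournament scheduling. *Journal of Combinatorial Theory, Series A* 115 (2008), 1065–1068.

[3] D. de Werra. Scheduling in sports. In *Studies on Graphs and Discrete Programming*, North-Holland, 1981, 381–395.

[4] S. Ehard, S. Glock and F. Joos. Pseudorandom hypergraph matchings. *Combinatorics, Probability and Computing* 29 (2020), 868–885. arXiv:1907.09946.

[5] A. Girão, B. Granet, D. Kühn, A. Lo and D. Osthus. Path decompositions of tournaments. *Proceedings of the London Mathematical Society* 126 (2023), 429–517. arXiv:2010.14158.

[6] S. Knust and M. von Thaden. Balanced home–away assignments. *Discrete Optimization* 3 (2006), 354–365.

[7] D. Kühn and D. Osthus. Hamilton decompositions of regular expanders: a proof of Kelly's conjecture for large tournaments. *Advances in Mathematics* 237 (2013), 62–146.

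[8] R. A. Melo, S. Urrutia and C. C. Ribeiro. The traveling tournament problem with predefined venues. *Journal of Scheduling* 12 (2009), 607–622.

[9] R. V. Rasmussen and M. A. Trick. Round robin scheduling – a survey. *European Journal of Operational Research* 188 (2008), 617–636.

[10] S. Wessel, C. Hurkens and F. Spieksma. Fair schedules for single round robin tournaments with ranked participants. arXiv:2502.04159, 2025.
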